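\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Cooperative Bandits: The Optimal Trade-off\\ Between Regret and Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ agents that face the same stochastic bandit problem with $N$ options for $T$ steps and may make $B$ broadcasts in total. We prove that on the complete graph the minimax group regret is, up to absolute constants,
\[
K\sqrt{T}\left(\sqrt{\frac NK}+\frac{\log\bigl(1+\sqrt{N/B}\bigr)}{\sqrt{\log(1+K/B)}}\right)
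\]
whenever $B\gtrsim\log\log K$ and $T\gtrsim N+K^6$. We also prove that the condition on $B$ cannot be dropped. The formula shows that agents who never broadcast still help the group. For example, with $K\log K$ options, $\Theta(\log\log K)$ broadcasts in total are necessary and sufficient to match full communication. The same formula holds on every connected graph once $B$ exceeds the connected domination number by a polylogarithmic factor.
\end{abstract}

\section{Introduction}

When a learning system is spread over many small units, transmitting is often far more expensive than observing. Consider a field of battery-powered devices that must each choose an operating mode, repeatedly and from noisy feedback. They would all learn faster by pooling their observations, but the group can afford only so many transmissions. Its designer needs to know what performance a given number of transmissions can buy.

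\citet{ml20} modeled this situation as a multi-armed bandit problem in which an agent can broadcast an option and a reward to its neighbors, and each broadcast costs one unit. They proposed that agents broadcast only when exploring, and proved that this costs $O(\log T)$ broadcasts over $T$ steps. Later work removed the dependence on $T$. That work concerns one end of the trade-off, where the group matches full communication. We ask for the whole curve, including budgets so small that almost all agents must stay silent throughout.

One might expect a group with $B$ speakers to learn no faster than $B$ agents who pool their data. With $N$ options this would give regret of order $\sqrt{NT/B}$ per agent. The group can do much better, because the data can decide who speaks. Suppose each member of a squad tests an option and then waits for a time that decreases with its result. If only the first to finish waiting broadcasts, that one message also certifies that all the other results were no larger. This has two uses. When the members test different options, the message selects a good one. When they test the same option, the message is an unusually precise measurement, because a maximum of many Gaussian variables has small variance. We show that these two effects account, up to a constant factor, for everything that can be gained from silence.

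\paragraph{Key Contributions}
\begin{itemize}
\item We determine the minimax regret as a function of the broadcast budget, with no logarithmic gap (Theorem~\ref{thm:main}). Our protocol never exceeds its budget, and each message holds one option and one number.
\item We bound the information in any interactive protocol by the expected number of agents who speak (Lemma~\ref{lem:info}). Our lower bound therefore holds even if those agents may send unlimited messages.
\item We show that matching full communication takes $K e^{-\Theta(\max\{1,N/K\})}$ broadcasts, up to an additive term of order $\log\log K$, and that this term is needed (Corollary~\ref{cor:central} and Theorem~\ref{thm:small}).
\item We extend the formula to general graphs. On regular graphs this determines the minimax regret for all budgets outside a window of polylogarithmic ratio (Theorem~\ref{thm:graph}).
\end{itemize}

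\paragraph{Related Work}
\citet{ml21} prove regret bounds for explore-based communication. \citet{dpe} and \citet{yang} obtain optimal gap-dependent regret with a cost that is independent of $T$ but grows as the gaps shrink. The closest minimax result is that of \citet{demab}. They obtain group regret $O(\sqrt{KNT\log T})$ by exchanging $O(K\log(KN))$ numbers with a server, and show that an expected cost below $K/3000$ gives no improvement in order over learning alone. Their lower bound charges for each recipient, so it does not apply to broadcasts. \citet{hillel}, \citet{tao} and \citet{kz} prove trade-offs for the number of rounds, in each of which all agents may speak. We know of no earlier characterization of minimax regret by the number of broadcasts.

Several of our ingredients have precedents. Letting only sensors with informative data transmit is due to \citet{rago}, and ordering transmissions by the data is due to \citet{blum}. \citet{braca} show that one ordered transmission can give a consistent binary test. Dividing options among agents appears in \citet{hillel}, \citet{chawla} and \citet{agarwal}, and the first of these also has each agent resample its local winner. Elimination with growing effort per survivor follows \citet{feige} and \citet{evendar}. Doubly exponential time grids come from batched bandits \citep{perchet,gao}, and nested hard instances appear in \citet{tao}. Our lower bound starts from the product structure of transcripts, as do the bounds of \citet{braverman}, which count bits.

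\section{Methodology}
\subsection{Problem Formulation}

There are $K\ge2$ agents, $N\ge2$ options and $T$ steps. Option $i$ has mean reward $\mu_i$. We write $i^*$ for an optimal option and $\Delta_i=\mu_{i^*}-\mu_i$. The agents are the vertices of an undirected graph $G$. At step $t$ agent $k$ chooses an option $\varphi_t^k$ and observes a reward. It may then broadcast one message, which all its neighbors receive, with the identity of the sender, before step $t+1$. We write $n_i^k(t)$ for the number of times agent $k$ has chosen option $i$ by step $t$.

\begin{assumption}\label{asm:rewards}
Each reward distribution has mean in $[0,1]$ and is sub-Gaussian with variance proxy $1$. All draws are independent, including simultaneous draws from one option.
\end{assumption}

\begin{assumption}
The agents share a clock and know $K$, $N$, $T$, $G$, their own indices and the budget $B$.
\end{assumption}

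Protocols may use private and shared randomness, although ours needs only private randomness. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

\subsection{Our Algorithm}

We describe the protocol for the complete graph. By listing some options twice, we take $N$ to be a power of two. The group maintains a common \emph{baseline} option $b$ and updates it in phases. An agent with no other instruction samples $b$. Every procedure below uses fresh samples and is allotted a fixed number of steps.

We use the single-agent algorithm MOSS \citep{moss}. On $d$ options its expected regret over $\tau$ steps is at most $39\sqrt{d\tau}$ plus the sum of the gaps \citep[Theorem 9.1]{ls}. Under Assumption~\ref{asm:rewards} the regret is also at most $\tau$, so it is at most $40\sqrt{d\tau}$. The \emph{recommendation} of MOSS is the option it chose at a uniformly random step. Its expected gap to the best of the $d$ options is at most $40\sqrt{d/\tau}$.

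The first rule keeps agents from spending long on options much worse than the baseline.

\begin{definition}[Screening Rule]\label{def:screen}
Let $F$ be a power of two and $h\ge2\sqrt F$. To \emph{screen} option $i$, draw pairs consisting of one reward of $i$ and one reward of $b$. Let $S_f$ be the sum of the first $f$ differences, $i$ minus $b$. Inspect $S_f$ at $f=1,2,4,\dots,F$. At the first inspection with $S_f<-h$, \emph{reject}: stop and output $b$. If there is no rejection, output $i$.
\end{definition}

A \emph{squad} is a set of $m$ agents. Squads are disjoint and work in parallel.

\begin{definition}[Communication Rule]\label{def:poll}
In a \emph{poll} of length $s\ge(4K)^4$, each member of a squad samples one option $s$ times. It computes the sample mean $\bar X$ and the unbiased sample variance $\hat v$, and draws a standard normal variable $Z'$. Its \emph{score} is the point of the grid $(-1+s^{-3/4}\mathbb Z)\cap[-1,2]$ nearest to
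\[
\bar X+Z'\sqrt{(1-\hat v)_+/s}.
\]
The squad then runs through all pairs (grid point, member), one per step, in decreasing order of grid point. When a member's own score and index come up, it broadcasts its option and score, unless another member has already broadcast.
\end{definition}

There are at most $4ms^{3/4}\le s$ pairs. A poll therefore takes at most $2s$ steps and makes exactly one broadcast, which reports a largest score. The added noise gives all options nearly the same variance.

\begin{definition}[Sampling Rule]\label{def:phase}
A \emph{phase} uses $p$ squads and has a time scale $\tau$. Both $p$ and $\tau$ are powers of two, with $pm\le K$ and $\tau\ge(4K)^4p^{1/4}$. Put $P=\min\{p,N\}$ and $q=p/P$. The phase first produces $P$ \emph{nominees}, in one of three ways.
\begin{enumerate}
\item[(A)] If $p>N$, each option is given $q$ agents, who screen it with $F=q\tau$ and $h=2\sqrt{q\tau\log(em)}$. The output is a nominee. One agent performs the inspections up to $f=\tau/q$ alone and broadcasts its last sum. Then, for $r=2\log_2q,\dots,1$ and until rejection, the next $F2^{-r}$ pairs are drawn by $q2^{-\lceil r/2\rceil}$ agents. Each draws $\tau2^{-\lfloor r/2\rfloor}$ pairs and broadcasts its sum.
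\end{enumerate}
If $p\le N$, split the options into $p$ equal blocks. Each squad receives a list of $d=N/p+1$ entries, consisting of one block and $b$.
\begin{enumerate}
\item[(B)] If $d>m$, divide the list as evenly as possible among the members. Each runs MOSS for $\tau$ steps on its share together with $b$, and takes the recommendation as its \emph{candidate}.
\item[(C)] If $d\le m$, give each member one entry, so that each entry goes to at least $\lfloor m/d\rfloor$ members. Each screens its entry alone with $F=\tau$ and $h=2\sqrt\tau$, and takes the output as its candidate.
\end{enumerate}
In cases (B) and (C), each squad then holds a poll of length $\tau$ in which the members sample their candidates. The option broadcast is its nominee.

Finally, the nominees play a knockout tournament with a fixed bracket. In round $r=0,\dots,\log_2P-1$, each of the $P2^{-r}$ remaining nominees is polled by $q_r=\lceil q2^{r/2}\rceil\le q2^r$ squads with length $s_r=\lceil\tau2^{-r/4}\rceil$. In each match, the nominee with the larger average reported score advances. The winner is the new baseline.
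\end{definition}

\begin{definition}[Schedule]\label{def:schedule}
Let $p_0$ be the largest power of two not exceeding $\min\{K,B/40\}$, and put $\rho=K/p_0$. The squad size is $m=\lfloor\rho\rfloor$ if $N/p_0\ge\sqrt\rho$, and $m=\lfloor\sqrt\rho\rfloor$ otherwise. For $j\ge0$ put
\[
y_j=2^{-(3/2)^j},\qquad p_j=\max\{1,p_02^{-j}\},
\]
and let $\tau_j$ be the largest power of two not exceeding $Ty_j/100$. Let $J$ be the least index with $y_J\le1/K$.

Every agent first runs MOSS on all options for $\tau_J$ steps. Agent $1$ broadcasts its recommendation, which is the first baseline. The group then runs phases with parameters $(p_j,\tau_j)$ for $j=J,J-1,\dots,0$, and samples the last baseline until step $T$.
\end{definition}

\section{Results}

We measure performance by the expected group regret
\[
\E(R(T))=\sum_{k=1}^K\sum_{i=1}^N\Delta_i\,\E\bigl(n_i^k(T)\bigr),
\]
and cost by the total number $L(T)$ of broadcasts. Let $R_G^*(B)$ be the infimum of the worst-case expected group regret over all protocols that satisfy $\E(L(T))\le B$ on every instance. Define
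\[
\Gamma(B)=\sqrt{\frac NK}+\frac{\log\bigl(1+\sqrt{N/B}\bigr)}{\sqrt{\log(1+K/B)}}.
\]

\paragraph{Regret and Communication Cost}
Our main result identifies $\Gamma(B)\sqrt T$ as the optimal regret per agent.

\begin{theorem}\label{thm:main}
\emph{(a)} For every graph $G$, every $B\ge1$ and every $T\ge N$,
\[
R_G^*(B)\ge c\,K\sqrt T\,\Gamma(B).
\]
This holds for unit-variance Gaussian rewards and arbitrary messages, even if $B$ bounds only the expected number of agents who ever broadcast.

\emph{(b)} Let $G$ be complete, $B\ge C\log\log(16K)$ and $T\ge CK^6$. The protocol of Definition~\ref{def:schedule} always has $L(T)\le B$, and on every instance
\[
\E(R(T))\le C\,K\sqrt T\,\Gamma(B).
\]
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower} and part (b) in Appendix~\ref{app:upper}. The formula has four regimes:
\[
\Gamma(B)\asymp
\begin{cases}
\sqrt{N/K}, & K\le B,\\[2pt]
\sqrt{N/(B\log(eK/B))}, & N\le B\le K,\\[2pt]
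\log(eN/B)\big/\sqrt{\log(eK/B)}, & B\le N\le K,\\[2pt]
\sqrt{N/K}+\sqrt{\log(eK/B)}, & B\le K\le N.
\end{cases}
\]
The first is the rate of full communication. In the second, each broadcast is worth the data of $\log(eK/B)$ agents. With more options the gain is much larger. For $N=K$ and $B$ of order $\log\log K$, the regret per agent is of order $\sqrt{T\log K}$, while pooling the data of $B$ fixed agents gives $\sqrt{TK/\log\log K}$.

\paragraph{Information from Silence}
A lower bound has to account for the content of messages, their timing, and what silent agents reveal by not speaking. The next lemma controls all three. Its proof is in Appendix~\ref{app:info}.

\begin{lemma}\label{lem:info}
Let $v_1,\dots,v_I\in\mathbb R^N$ have disjoint supports and entries in $[-\Delta,\Delta]$. Run any protocol for $t$ steps with unit-variance Gaussian rewards, with mean vector $\mu$ under $\PP_0$ and $\mu+v_i$ under $\PP_i$. Let $\Pi$ record the shared randomness and all broadcasts, with their senders and times. Suppose that under $\PP_0$ the expected number of agents who broadcast is at most $B$. Then, with $\eps=\Delta\sqrt t$, for every $\lambda\ge\max\{1,\eps^2\}$,
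\[
\sum_{i=1}^I\KL\bigl(\PP_0^\Pi\,\|\,\PP_i^\Pi\bigr)\le C\eps^2\lambda\,e^{16\eps\sqrt\lambda}\,\bigl(B+Ke^{-\lambda}\bigr).
\]
\end{lemma}

\paragraph{Matching Full Communication}
Full communication gives group regret of order $\sqrt{KNT}$.

\begin{corollary}\label{cor:central}
Let $G$ be complete and $T\ge\max\{N,CK^6\}$. Group regret $C\sqrt{KNT}$ is attained with $Ke^{-N/K}+C\log\log(16K)$ broadcasts. Conversely, if $B\ge1$ and $R_G^*(B)\le A\sqrt{KNT}$, then $B\ge K\exp(-CA^2\max\{1,N/K\})$.
\end{corollary}

Very small budgets meet a second obstacle: there are more relevant time scales than broadcasts.

\begin{theorem}\label{thm:small}
For every graph $G$, every $B\ge1$ and every $T\ge N$,
\[
R_G^*(B)\ge c\,K\sqrt T\;\frac{N^{2^{-18B}}}{\sqrt{B\log(eK)}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $N=\lceil K\log K\rceil$ and $1\le B\le\frac1{25}\log\log K$. The numerator is then at least $e^{\sqrt{\log K}}$, while $\Gamma(B)=O(\sqrt{\log K})$. Thus the condition on $B$ in Theorem~\ref{thm:main}(b) has the right order as a function of $K$. Together with Corollary~\ref{cor:central}, this shows that for this $N$, matching full communication takes $\Theta(\log\log K)$ broadcasts.

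\paragraph{General Graphs}
Let $\gamma$ be the connected domination number of $G$: the least size of a connected set of agents that contains or neighbors every agent. In the next result a relayed message may bundle several reports.

\begin{theorem}\label{thm:graph}
Let $G$ be connected and $T\ge\max\{N,CK^6\}$.

\emph{(a)} If $B\ge C\gamma\log K\,\log\log(16K)$, then $R_G^*(B)\asymp K\sqrt T\,\Gamma(B)$.

\emph{(b)} If all degrees are at most $D$ and $B\le K/(8D)$, then $R_G^*(B)\asymp K\sqrt{NT}$.
\end{theorem}

The proof is in Appendix~\ref{app:graph}. A $D$-regular graph has a dominating set of size at most $K(1+\log(D+1))/(D+1)$ \citep[Theorem 1.2.2]{alon}. If the graph is connected, $\gamma$ is at most three times this size \citep{duchet}. On such graphs, broadcasts therefore gain at most a constant factor when $B\le K/(8D)$, and are as effective as on the complete graph when $B\ge C(K/D)\log^3K$.

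\section{Discussion and Conclusion}

We determined the order of the minimax regret that a group can reach with a given number of broadcasts. The optimal protocol lets the observations select the speakers, and longer messages cannot improve its order. Three cases remain open: horizons shorter than $K^6$, an exponent we did not optimize; the exact rate for budgets below $\log\log K$; and budgets between the two thresholds of Theorem~\ref{thm:graph}. The protocol also relies on a shared clock and reliable delivery. It would be useful to know how much of the gain from silence survives when a lost message cannot be told apart from an unsent one.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et al.(2022)]{agarwal} M. Agarwal, V. Aggarwal and K. Azizzadenesheli. Multi-agent multi-armed bandits with limited communication. \emph{JMLR}, 2022.
\bibitem[Alon and Spencer(2016)]{alon} N. Alon and J. Spencer. \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
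\bibitem[Audibert and Bubeck(2009)]{moss} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Billingsley(1995)]{bill} P. Billingsley. \emph{Probability and Measure}, 3rd ed. Wiley, 1995.
\bibitem[Blum and Sadler(2008)]{blum} R. Blum and B. Sadler. Energy efficient signal detection in sensor networks using ordered transmissions. \emph{IEEE Trans. Signal Process.}, 2008.
\bibitem[Boucheron and Thomas(2012)]{bt} S. Boucheron and M. Thomas. Concentration inequalities for order statistics. \emph{Electron. Commun. Probab.}, 2012.
\bibitem[Braca et al.(2011)]{braca} P. Braca, S. Marano and V. Matta. Asymptotic properties of one-bit distributed detection with ordered transmissions. arXiv:1103.5142, 2011.
\bibitem[Braverman et al.(2016)]{braverman} M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
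\bibitem[Chawla et al.(2020)]{chawla} R. Chawla, A. Sankararaman, A. Ganesh and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. \emph{AISTATS}, 2020.
\bibitem[Duchet and Meyniel(1982)]{duchet} P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. \emph{Ann. Discrete Math.}, 1982.
\bibitem[Even-Dar et al.(2006)]{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem[Feige et al.(1994)]{feige} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem[Gao et al.(2019)]{gao} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Hillel et al.(2013)]{hillel} E. Hillel, Z. Karnin, T. Koren, R. Lempel and O. Somekh. Distributed exploration in multi-armed bandits. \emph{NeurIPS}, 2013.
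\bibitem[Karpov and Zhang(2024)]{kz} N. Karpov and Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. \emph{AAAI}, 2024.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Madhushani and Leonard(2020)]{ml20} U. Madhushani and N. E. Leonard. Distributed learning: Sequential decision making in resource-constrained environments. arXiv:2004.06171, 2020.
\bibitem[Madhushani and Leonard(2021)]{ml21} U. Madhushani and N. E. Leonard. When to call your neighbor? Strategic communication in cooperative stochastic bandits. arXiv:2110.04396, 2021.
\bibitem[Perchet et al.(2016)]{perchet} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 2016.
\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
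\bibitem[Rago et al.(1996)]{rago} C. Rago, P. Willett and Y. Bar-Shalom. Censoring sensors: A low-communication-rate scheme for distributed detection. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 1996.
\bibitem[Tao et al.(2019)]{tao} C. Tao, Q. Zhang and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. \emph{FOCS}, 2019.
\bibitem[Wang et al.(2020a)]{dpe} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. \emph{AISTATS}, 2020.
\bibitem[Wang et al.(2020b)]{demab} Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. \emph{ICLR}, 2020.
\bibitem[Yang et al.(2023)]{yang} L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui and D. Towsley. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314, 2023.
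\end{thebibliography}

\appendix

\section{Information from Silence}\label{app:info}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We first treat one agent whose history is revealed only on some event. We then reduce the general case to this one.

\emph{Step 1: the likelihood ratios of one agent.}
Let $H$ be the history of a single agent over $t$ steps, including its private randomness. Let $\varphi_s$ be its choice at step $s$, and $\xi_s$ its reward minus $\mu_{\varphi_s}$. The likelihood ratio of $H$ under $\PP_i$ relative to $\PP_0$ is $\Lambda_i=e^{z_i}$, where
\[
z_i=S_i-\frac{w_i}{2},\qquad S_i=\sum_{s\le t}v_i(\varphi_s)\xi_s,\qquad w_i=\sum_{s\le t}v_i(\varphi_s)^2.
\]
The supports are disjoint, so $\sum_iw_i\le\eps^2$. Since $\E_0z_i=-\E_0w_i/2$ and $\E_0e^{2S_i-2w_i}=1$, we get
\begin{equation}\label{eq:uncensored}
\sum_i\KL(\PP_0^H\|\PP_i^H)\le\eps^2/2,\qquad \E_0\Lambda_i^2\le e^{\eps^2}.
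\end{equation}

Put $V=\|(S_1,\dots,S_I)\|_2/\eps$. We need a dimension-free bound on $V$, in the spirit of \citet{pinelis}. For vectors $x,y$ with $\|y\|\le1$, a standard normal $\xi$ and $a>1$,
\[
\E\exp\left(\frac{\|x+\xi y\|^2}{2a}\right)\le\sqrt{\frac a{a-1}}\,\exp\left(\frac{\|x\|^2}{2(a-1)}\right).
\]
For a unit vector $y$ this follows by Gaussian integration in the direction of $y$. The general case follows because the left side is convex and even in $y$. Let $S(s)$ be the vector of partial sums through step $s$. The increments of $S(s)/\Delta$ have the form $\xi_sy_s$ with $y_s$ predictable and $\|y_s\|\le1$. Hence $(t+s)^{-1/2}\exp\bigl(\|S(s)\|^2/(2\Delta^2(t+s))\bigr)$ is a $\PP_0$-supermartingale. Comparing $s=0$ with $s=t$ gives
\begin{equation}\label{eq:V}
\E_0e^{V^2/4}\le\sqrt2 .
\end{equation}

Let $\psi(x)=x-1-\log x$. This function is convex, and
\[
(\sqrt x-1)^2\le\psi(x)\le(x-1)^2/x,\qquad \psi(e^z)\le\tfrac12z^2e^{\max\{z,0\}}.
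\]
Since $z_i\le\eps V$ and $\sum_iz_i^2\le2\eps^2V^2+\eps^4/2$,
\begin{equation}\label{eq:psi}
\sum_i\psi(\Lambda_i)\le\eps^2(V^2+\eps^2/4)e^{\eps V}.
\end{equation}

\emph{Step 2: one censored agent.}
Let $A$ be an event determined by $H$, and put $u=\PP_0(A)$ and $u_i=\PP_i(A)$. Let $\tilde H$ equal $H$ on $A$ and a blank symbol otherwise. We claim that
\begin{equation}\label{eq:single}
\sum_i\KL(\PP_0^{\tilde H}\|\PP_i^{\tilde H})\le C\eps^2\lambda e^{16\eps\sqrt\lambda}(u+e^{-\lambda}).
\end{equation}
If $u=0$, the left side vanishes. If $u>e^{-2-\eps^2}$, then by \eqref{eq:uncensored} and $\eps\le\sqrt\lambda$ it is at most $\eps^2/2\le4\eps^2e^{\eps\sqrt\lambda}u$.

Suppose now that $0<u\le e^{-2-\eps^2}$. Then $u\le1/2$, and Cauchy--Schwarz with \eqref{eq:uncensored} gives $u_i\le(ue^{\eps^2})^{1/2}\le1/2$. Because likelihood ratios have mean one,
\[
\KL(\PP_0^{\tilde H}\|\PP_i^{\tilde H})=D_i+(1-u)\,\psi\!\left(\frac{1-u_i}{1-u}\right),\qquad D_i=\E_0\bigl[\psi(\Lambda_i)\II_A\bigr].
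\]
The second term is the contribution of silence. It is at most
\[
\frac{(u-u_i)^2}{1-u_i}\le4(\sqrt u-\sqrt{u_i})^2\le4u\,\psi(u_i/u)\le4D_i,
\]
where the last step is Jensen's inequality.

It remains to bound $\sum_iD_i$. On $\{V\le16\sqrt\lambda\}$, the right side of \eqref{eq:psi} is at most $257\eps^2\lambda e^{16\eps\sqrt\lambda}$. On the complement we have $\eps\le V/16$, so it is at most
\[
2\eps^2V^2e^{V^2/16}\le32\eps^2e^{V^2/8}\le32\eps^2e^{-\lambda}e^{V^2/4}.
\]
By \eqref{eq:V}, $\sum_iD_i\le257\eps^2\lambda e^{16\eps\sqrt\lambda}u+46\eps^2e^{-\lambda}$. This proves \eqref{eq:single}.

\emph{Step 3: many agents.}
Let $\omega_k$ consist of the private randomness of agent $k$ and a table of its potential rewards, one for each option and step. Let $W_{i,k}(\omega_k)$ be the likelihood ratio of this table under instance $i$ relative to instance $0$. Let $\PP_{i,k}$ be the law in which table $k$ is drawn from instance $i$ and all other tables from instance $0$.

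Under $\PP_0$, the variables $\omega_1,\dots,\omega_K$ are conditionally independent given $\Pi$. To see this, reveal the shared randomness, and then the possibly empty message of each agent at each step, in time order. Each message is a function of one $\omega_k$ and of what has already been revealed. Conditioning on such a function preserves conditional independence. Therefore
\[
\frac{d\PP_i^\Pi}{d\PP_0^\Pi}=\E_0\Bigl[\prod_kW_{i,k}\Bigm|\Pi\Bigr]=\prod_k\E_0[W_{i,k}\mid\Pi]=\prod_k\frac{d\PP_{i,k}^\Pi}{d\PP_0^\Pi}.
\]
Taking logarithms and $\PP_0$-expectations gives
\begin{equation}\label{eq:additive}
\KL(\PP_0^\Pi\|\PP_i^\Pi)=\sum_k\KL(\PP_0^\Pi\|\PP_{i,k}^\Pi).
\end{equation}

Fix $k$. Condition on the shared randomness and on all $\omega_j$ with $j\ne k$. These have the same law under $\PP_0$ and $\PP_{i,k}$, and are independent of $\omega_k$. Everything agent $k$ hears is now a function of its own past, so it follows a single-agent policy. Let $A$ be the event that it broadcasts. On $A$, the record $\Pi$ is a function of its history. Off $A$, the record is one fixed value, namely the record produced when $k$ stays silent. Thus $\Pi$ is a function of $\tilde H$. Applying data processing and \eqref{eq:single}, and averaging over the conditioning, we obtain
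\[
\sum_i\KL(\PP_0^\Pi\|\PP_{i,k}^\Pi)\le C\eps^2\lambda e^{16\eps\sqrt\lambda}\bigl(\PP_0(k\text{ broadcasts})+e^{-\lambda}\bigr).
\]
Summing over $k$ and using \eqref{eq:additive} completes the proof.
\end{proof}

\section{Regret Lower Bounds}\label{app:lower}

We use a standard consequence of Pinsker's and Jensen's inequalities. Take $I\ge2$ disjoint sets of options, and let $f_i$ be the fraction of an agent's choices that lie in set $i$. Suppose these choices are determined by an observation whose divergences $\KL(\PP_0\|\PP_i)$ average at most $1/32$ over $i$. Since $\sum_if_i\le1$,
\begin{equation}\label{eq:pinsker}
\frac1I\sum_i\E_if_i\le\frac1I+\frac18\le\frac58 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let all means be $0$ under $\PP_0$. Under $\PP_i$, raise the mean of option $i$ to $\eps/\sqrt T$, where $\eps\le\sqrt N$ will be chosen below. These instances satisfy Assumption~\ref{asm:rewards}. If \eqref{eq:pinsker} holds for every agent, with the sets $\{i\}$, then some $\PP_i$ has group regret at least $\frac38K\eps\sqrt T$. We call such an $\eps$ \emph{hard}.

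For the joint history of all agents, the chain rule bounds the sum of the divergences by $K\eps^2/2$. So $\eps=\frac14\sqrt{N/K}$ is hard. If $B\ge K$, then $\log(1+K/B)\ge(K/B)\log2$ gives $\Gamma(B)\le3\sqrt{N/K}$, and we are done.

Let $B<K$, and put $\lambda=\log(eK/B)$ and $\eta=\log(1+\sqrt{N/B})$. Take
\[
\eps=\alpha\min\{\eta/\sqrt\lambda,\sqrt\lambda\}
\]
for a constant $\alpha\le1/9$. Then $\eps^2\le\lambda$ and $\eps\le\sqrt N$. Fix an agent and let it also broadcast its whole history at step $T$. This changes no choice and adds at most one speaker. Put $x=\eps\sqrt\lambda\le\alpha\eta$. Since $B+1+Ke^{-\lambda}\le3B$, Lemma~\ref{lem:info} bounds the average divergence by $C(B/N)(xe^{8x})^2$. By convexity,
\[
xe^{8x}\le e^{9x}-1\le9\alpha(e^\eta-1)=9\alpha\sqrt{N/B}.
\]
The average divergence is thus at most $C\alpha^2$, and $\eps$ is hard if $\alpha$ is small enough.

Finally, $1+\sqrt{N/B}\le\sqrt{K/B}\,(1+\sqrt{N/K})$ gives $\eta\le\lambda+\sqrt{N/K}$, and so
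\begin{equation}\label{eq:eta}
\eta/\sqrt\lambda\le\sqrt{N/K}+\min\{\eta/\sqrt\lambda,\sqrt\lambda\}.
\end{equation}
As $\lambda\asymp\log(1+K/B)$, the larger of our two hard values is at least $c\,\Gamma(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
In this proof put $J=\lceil8B\rceil$, $I=\lfloor N^{1/J}\rfloor$, $\beta=I^{2^{-J}}$ and $\lambda=\log(eK)$. Since $\beta\ge\frac12N^{4^{-J}}$ and $J\le9B$, it suffices to prove the lower bound $cK\sqrt T\beta/\sqrt{B\lambda}$. If $\beta<2$, this follows from Theorem~\ref{thm:main}(a), because $\Gamma(B)\ge c/\sqrt{B\lambda}$. So assume $\beta\ge2$.

For a small constant $\alpha\le1/2$, define
\[
s_j=T\beta^{\,2-2^{J-j+1}},\quad t_j=\lfloor s_j\rfloor\quad(0\le j\le J),\qquad \delta_j=\frac{\alpha}{\sqrt{s_{j-1}B\lambda}}\quad(1\le j\le J).
\]
Then $s_0\ge T/I^2\ge1$, $s_J=T$, $4\le s_j/s_{j-1}\le I$ and $s_j/\sqrt{s_{j-1}}=\beta\sqrt T$. In particular $\sum_{l\ge j}\delta_l\le2\delta_j\le1$.

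Label $I^J$ of the options by the strings in $\{1,\dots,I\}^J$, and give the others mean $0$. Draw a string $w$ uniformly. Give option $a$ unit-variance Gaussian rewards with mean
\[
\sum_{l=1}^J\delta_l\,\II\{a\text{ and }w\text{ agree in their first }l\text{ symbols}\}.
\]
The intervals $(t_{j-1},t_j]$ are disjoint. So for some $j$ the probability of a broadcast in $(t_{j-1},t_j]$, averaged over $w$, is at most $B/J\le1/8$. Fix this $j$ and an agent $k$. Consider the \emph{muted} run, in which all broadcasts after step $t_{j-1}$ are suppressed. It agrees with the real run through step $t_j$ with probability at least $7/8$.

Fix all symbols of $w$ except $w_j$. Let $\PP_0$ be the instance that keeps only the terms $l<j$. The instance with $w_j=i$ adds a vector $v_i$ with entries in $[0,2\delta_j]$, supported on the strings that begin with $(w_1,\dots,w_{j-1},i)$. These supports are disjoint. Apply Lemma~\ref{lem:info} to the first $t_{j-1}$ steps, with agent $k$ revealing its history at the end. Here $\eps\le2\alpha/\sqrt{B\lambda}$, so the divergences sum to at most $C\alpha^2$. By the chain rule, the further rewards of agent $k$ through step $t_j$ of the muted run add at most $2\delta_j^2t_j\le2\alpha^2I$ to this sum. For small $\alpha$ the average is at most $1/32$, and \eqref{eq:pinsker} applies.

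Now average over $w$ and return to the real run. In expectation, at most a fraction $5/8+1/8$ of the first $t_j$ choices of agent $k$ agree with $w$ in their first $j$ symbols. Every other choice has gap at least $\delta_j$. The group regret, averaged over $w$, is therefore at least
\[
K\delta_jt_j/4\ge K\delta_js_j/8=\frac{\alpha K\beta\sqrt T}{8\sqrt{B\lambda}}.\qedhere
\]
\end{proof}

\section{Regret Upper Bound}\label{app:upper}

Throughout this appendix $\ell=\log(em)$. Given the baseline $b$, the \emph{excess} of a collection of choices $\varphi$ is $\E\sum(\mu_b-\mu_\varphi)$. It may be negative, and choices of $b$ contribute nothing to it.

We begin with two classical estimates \citep[see, e.g.,][]{bt}, and include a proof of the form we need.

\begin{lemma}\label{lem:max}
Let $M_m$ be the maximum of $m$ independent standard normal variables, and let $a_m=\E M_m$. Then $\operatorname{Var}M_m\le C/\ell$, and $a_m-a_{m'}\le C\log(m/m')/\sqrt\ell$ for $1\le m'\le m$.
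\end{lemma}

\begin{proof}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $g(x)=\Phi^{-1}(u)$, where $u=\exp(-e^{-x})$. If $U$ is a standard Gumbel variable, then $g(U+\log m)$ has the law of $M_m$.

We have $g'(x)=u\log(1/u)/\phi(g(x))$. Mills' ratio gives $\phi(g(x))\ge cv\sqrt{\log(1/v)}$ for $v=\min\{u,1-u\}$. If $u\ge1/2$, then $u\log(1/u)\le v\le e^{-x}$ and $x\ge1/3$, so $g'(x)\le C/\sqrt{1+x}$. If $u<1/2$, then $g'(x)\le Ce^{-x/2}$. Hence $g'(x)\le C/\sqrt{1+x}$ for all $x\ge0$, and $g'(x)\le Ce^{-x/2}$ for $x<0$. Using $1+z\le e^z$, we deduce that for $a\ge0$ and all real $y$,
\[
g'(a+y)\le C\max\{1,e^{-y/2}\}/\sqrt{1+a}.
\]
The variable $e^{-U}$ is standard exponential. Therefore
\[
\operatorname{Var}M_m\le\E\bigl(g(U+\log m)-g(\log m)\bigr)^2\le\frac C\ell\,\E\bigl[U^2\max\{1,e^{-U}\}\bigr]\le\frac C\ell,
\]
and $a_m-a_{m'}\le C\int_{\log m'}^{\log m}(1+a)^{-1/2}\,da\le C\log(m/m')/\sqrt\ell$.
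\end{proof}

\begin{lemma}\label{lem:poll}
Consider a poll of length $s$, and condition on the options $i_1,\dots,i_m$ sampled by the members. The scores can be realized as $Y_k=\mu_{i_k}+(Z_k+e_k)/\sqrt s$, where the $Z_k$ are independent standard normal variables and
\begin{equation}\label{eq:error}
\E\max_ke_k^2\le C/(q\ell)\qquad\text{for every }1\le q\le K/m.
\end{equation}
If $q$ squads poll the same option $i$, their average reported score minus $a_m/\sqrt s$ estimates $\mu_i$ with mean squared error at most $C/(sq\ell)$.
\end{lemma}

\begin{proof}
We construct the variables independently for each member. Its reward $X$ has mean $\mu$, variance $v\le1$ and $\E(X-\mu)^4\le C$. By Skorokhod's embedding theorem \citep[Theorem 37.7]{bill}, the centered partial sums can be realized as $W(T_1),W(T_2),\dots$, where $W$ is a Brownian motion. Here the $T_j$ are stopping times whose increments are independent and identically distributed, with mean $v$ and second moment at most $4\E(X-\mu)^4$.

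Take $Z'$ independent of this construction and put $Z=W(sv)/\sqrt s+\sqrt{1-v}\,Z'$, which is standard normal. We have
\[
\E\bigl(W(T_s)-W(sv)\bigr)^2=\E|T_s-sv|\le C\sqrt s,\qquad
\E\Bigl(\sqrt{(1-\hat v)_+}-\sqrt{1-v}\Bigr)^2\le\E|\hat v-v|\le\frac C{\sqrt s}.
\]
So the score before rounding is $\mu+(Z+e')/\sqrt s$ with $\E(e')^2\le C/\sqrt s$. Since $\mu\in[0,1]$, rounding changes $e'$ by at most
\[
s^{-1/4}+(|Z+e'|-\sqrt s)_+\le s^{-1/4}+|e'|+Z^2/\sqrt s.
\]
Thus $\E e_k^2\le C/\sqrt s\le C/K^2$. Summing over the members gives \eqref{eq:error}, because $mq\ell\le K^2$.

If all members sample $i$, the reported score is $\mu_i+(\max_kZ_k+e)/\sqrt s$ with $|e|\le\max_k|e_k|$. By Lemma~\ref{lem:max}, the average of $q$ independent maxima has variance at most $C/(q\ell)$. By \eqref{eq:error} and convexity, the average of the errors $e$ has second moment at most $C/(q\ell)$.
\end{proof}

\begin{lemma}\label{lem:screen}
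Let $\hat\imath$ be the output of screening option $i$. The excess of the screening is at most $Ch$, and $\E(\mu_b-\mu_{\hat\imath})\le Ch/F$. If $\theta=\mu_i-\mu_b\ge0$, then $\PP(\mathrm{reject})\le1/2$ and $\theta\,\PP(\mathrm{reject})\le1/h$.
\end{lemma}

\begin{proof}
Each difference has mean $\theta$ and variance proxy $2$. Suppose $\theta\ge0$. The first two claims are then trivial. Kolmogorov's inequality gives $\PP(\mathrm{reject})\le2F/h^2\le1/2$. Also, $e^{-\theta S_f}$ is a supermartingale, so $\theta\,\PP(\mathrm{reject})\le\theta e^{-\theta h}\le1/h$.

Suppose $\theta<0$. Let $A_f$ be the event that all inspections up to $f$ are passed. On $A_f$ we have $f|\theta|\le h+|S_f-f\theta|$, and so
\[
f|\theta|\,\II_{A_f}\le f|\theta|\,\II\{f|\theta|\le2h\}+2|S_f-f\theta|.
\]
Taking expectations and summing over $f=1,2,4,\dots,F$ gives
\[
\sum_ff|\theta|\,\PP(A_f)\le4h+2\sum_f\sqrt{2f}\le Ch.
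\]
At most $1+\sum_ff\,\II_{A_f}$ pairs are drawn, and $|\theta|\le1\le h$. This bounds the excess. The term $f=F$ gives $\E(\mu_b-\mu_{\hat\imath})=|\theta|\,\PP(A_F)\le Ch/F$.
\end{proof}

For a phase with $p$ squads, recall that $q=\max\{1,p/N\}$, and define
\[
\eps_p=\sqrt{\frac N{pm}}+\frac{\log(1+\sqrt{N/p})}{\sqrt\ell},\qquad \kappa_p=\eps_p+\sqrt{\ell/q}.
\]
Note that
\begin{equation}\label{eq:epslow}
\eps_p\ge(\log2)/\sqrt{q\ell}.
\end{equation}

\begin{lemma}\label{lem:phase}
A phase takes at most $34\tau$ steps and makes at most $9p$ broadcasts. For every initial baseline $b$, its excess is at most $Cpm\kappa_p\sqrt\tau$, and the new baseline has expected gap at most $C\eps_p/\sqrt\tau$.
\end{lemma}

\begin{proof}
\emph{Time and broadcasts.}
Nomination takes at most $8\tau$ steps and $2qN=2p$ broadcasts in case (A). It takes at most $4\tau$ steps and $p$ broadcasts in cases (B) and (C). In the tournament every $s_r$ is at least $\tau p^{-1/4}\ge(4K)^4$, as Definition~\ref{def:poll} requires. The tournament takes at most $2\sum_rs_r\le26\tau$ steps and $\sum_rP2^{-r}q_r\le7p$ broadcasts.

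\emph{Nomination.} We prove three claims:
\begin{enumerate}
\item[(i)] nomination has excess at most $Cpm\kappa_p\sqrt\tau$;
\item[(ii)] every nominee $\hat\imath$ satisfies $\E(\mu_b-\mu_{\hat\imath})\le C\kappa_p/\sqrt\tau$;
\item[(iii)] the nominee produced from $i^*$, or from its block, has expected gap at most $C\eps_p/\sqrt\tau$.
\end{enumerate}
In case (A) they follow from Lemma~\ref{lem:screen} and \eqref{eq:epslow}, since
\[
Nh=2p\sqrt{\tau\ell/q},\qquad h/F=2\sqrt{\ell/(q\tau)},\qquad 1/h=1/(2\sqrt{q\tau\ell}).
\]
In case (B) we have $N/p\ge m$, so each member runs MOSS on at most $4N/(pm)$ options, one of which is $b$. Its excess, including the poll, is at most $C\sqrt{\tau N/(pm)}$. In case (C) it is at most $C\sqrt\tau$ by Lemma~\ref{lem:screen}, and $\kappa_p\ge1$. This proves (i).

Fix a squad in case (B) or (C), and let $\nu\ge\mu_b$ be the largest mean on its list. Claims (ii) and (iii) both follow if its nominee satisfies $\E(\nu-\mu_{\hat\imath})\le C\eps_p/\sqrt\tau$. Let $i_k$ be the candidate of member $k$. The speaker has a largest score, so in the notation of Lemma~\ref{lem:poll},
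\[
\mu_{\hat\imath}\ge\max_kY_k-\max_k(Z_k+e_k)/\sqrt\tau.
\]
Together with \eqref{eq:error}, this gives
\begin{equation}\label{eq:winner}
\sqrt\tau\,\E(\nu-\mu_{\hat\imath})\le a_m-\E\max_k\bigl(Z_k-\sqrt\tau(\nu-\mu_{i_k})\bigr)+C/\sqrt\ell,
\end{equation}
where the $Z_k$ are independent of the candidates. The last term is at most $C\eps_p$ by \eqref{eq:epslow}.

In case (B), restrict the maximum to one member whose share contains a best entry. Its expectation is then at least $-C\sqrt{N/(pm)}$. Also, Lemma~\ref{lem:max} with $a_1=0$ gives $a_m\le C\log(N/p)/\sqrt\ell$. So \eqref{eq:winner} is at most $C\eps_p$.

In case (C), restrict the maximum to $r=\lfloor m/d\rfloor$ members who were given the same best entry. Let $Q$ be the number of them who do not reject. By Lemma~\ref{lem:screen}, $Q$ is binomial with success probability at least $1/2$, and
\[
(\nu-\mu_b)\,\PP(Q=0)\le2^{-(r-1)}/h=2^{-r}/\sqrt\tau.
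\]
Given the screening outcomes, the maximum has expectation at least $a_Q$ if $Q\ge1$, and at least $a_1-\sqrt\tau(\nu-\mu_b)$ if $Q=0$. With $Q'=\max\{Q,1\}$, the first two terms on the right of \eqref{eq:winner} therefore sum to at most $\E(a_m-a_{Q'})+2^{-r}$. Now
\[
\E\frac1{Q'}\le\E\frac2{Q+1}\le\frac4{r+1}\le\frac{4d}m,
\]
so Lemma~\ref{lem:max} and Jensen's inequality give $\E(a_m-a_{Q'})\le C\log(4d)/\sqrt\ell$. Moreover $\ell\le\log(ed)+\log(r+1)\le2^r\log(ed)$, so $2^{-r}\le\log(4d)/\sqrt\ell$. Since $\log(4d)\le4\log(1+\sqrt{N/p})$, the bound \eqref{eq:winner} is again at most $C\eps_p$.

\emph{Tournament.}
Condition on the two entrants of a match in round $r$. The mean of the winner falls short of the larger of their means by at most the sum of the two absolute estimation errors. By Lemma~\ref{lem:poll} and \eqref{eq:epslow}, the expected shortfall is at most
\[
C/\sqrt{s_rq_r\ell}\le C2^{-r/8}\eps_p/\sqrt\tau.
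\]
Sum this along the bracket, starting from a fixed leaf. The occupant of any node above that leaf has expected mean at least that of the leaf minus $C\eps_p/\sqrt\tau$. With (iii), this bounds the gap of the new baseline. With (ii), it shows that each choice made during the tournament has excess at most $C\kappa_p/\sqrt\tau$. At most $pm\sum_rs_r\le13pm\tau$ samples are drawn for its polls. Adding (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Feasibility.}
We have $J\le C\log\log(16K)$ and $y_J\ge K^{-3/2}$. For $j\le J$, the condition on $T$ then gives $\tau_j\ge T/(200K^{3/2})\ge(4K)^4K^{1/4}$. Since $\sum_jy_j\le2$, the initial run and the phases take at most $\tau_J+34\sum_j\tau_j\le T$ steps. The number of broadcasts is at most $1+9(2p_0+J+1)$, which is at most $B$ by the condition on $B$.

\emph{Squad size.} We claim that
\begin{equation}\label{eq:size}
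\eps_{p_0}\le C\,\Gamma(p_0),\qquad pm\kappa_p\le CK\eps_p\quad\text{for }p\le p_0.
\end{equation}
For either choice of $m$ we have $\ell\asymp\log(1+\rho)\asymp\log(1+\rho^{1/4})$.

Suppose $N/p_0\ge\sqrt\rho$. Then $p_0m\asymp K$, which gives the first bound. Also $\eps_p\ge\log(1+\rho^{1/4})/\sqrt\ell\ge c\sqrt\ell$, so $\kappa_p\le C\eps_p$, which gives the second.

Suppose $N/p_0<\sqrt\rho$. Then $m\asymp\sqrt\rho$. Since $\log(1+x)/x$ is decreasing,
\[
\sqrt{\frac N{p_0m}}\le C\,\frac{\sqrt{N/p_0}}{\rho^{1/4}}\le C\,\frac{\log(1+\sqrt{N/p_0})}{\log(1+\rho^{1/4})}\le C\,\Gamma(p_0),
\]
which gives the first bound. The second holds because $pm\le K/\sqrt\rho\le CK/\ell$, while $\kappa_p\le C\ell\eps_p$ by \eqref{eq:epslow}. This proves \eqref{eq:size}.

Either $B/80\le p_0\le B$, or $K/2\le p_0\le K$ and hence $\Gamma(p_0)\le C\sqrt{N/K}$. In both cases $\Gamma(p_0)\le C\,\Gamma(B)$. Rounding $N$ up to a power of two changes $\Gamma$ by a factor of at most $\sqrt2$. By concavity of the logarithm,
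\[
\eps_{p_j}\le\sqrt{p_0/p_j}\,\eps_{p_0}\le C2^{j/2}\,\Gamma(B).
\]

\emph{Regret.}
The initial run of MOSS has group regret at most $40K\sqrt{N\tau_J}\le C\sqrt{KNT}$. After it, we split the regret of each choice into the gap of the current baseline and the excess.

The first baseline has expected gap at most $40\sqrt{N/\tau_J}$ and serves for at most $34\tau_J$ steps, so it also contributes at most $C\sqrt{KNT}$. The baseline produced by phase $j\ge1$ serves for at most $Ty_{j-1}$ steps, and the last baseline for at most $T$ steps. Note that $y_{j-1}/\sqrt{y_j}=y_{j-1}^{1/4}$. By Lemma~\ref{lem:phase} and \eqref{eq:size}, these baselines and the excesses of all phases contribute at most
\[
CK\sqrt T\,\Gamma(B)\Bigl(1+\sum_{j\ge1}2^{j/2}y_{j-1}^{1/4}+\sum_{j\ge0}2^{j/2}y_j^{1/2}\Bigr).
\]
Both series converge, and $\sqrt{KNT}\le K\sqrt T\,\Gamma(B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:central}]
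Let $B\ge Ke^{-N/K}$. If $B\ge K/e$, then $\Gamma(B)\le C\sqrt{N/K}$ directly. Otherwise $N>K$ and $\log(eK/B)\le2N/K$, and \eqref{eq:eta} gives the same bound. Theorem~\ref{thm:main}(b) now yields the first claim.

For the converse, concavity and $(1+\sqrt x)^2\ge1+x$ give
\[
\log\bigl(1+\sqrt{N/B}\bigr)\ge\tfrac12\min\bigl\{1,\sqrt{N/K}\bigr\}\log(1+K/B).
\]
Theorem~\ref{thm:main}(a) then implies $\log(1+K/B)\le CA^2\max\{1,N/K\}$.
\end{proof}

\section{General Graphs}\label{app:graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
(a) The lower bound is Theorem~\ref{thm:main}(a). For the upper bound, fix a connected dominating set of $\gamma$ \emph{hubs} and a rooted spanning tree on it. Attach each agent to a hub that equals or neighbors it. Use Definition~\ref{def:schedule} with budget $B/4$, with $200$ in place of $100$, and with squad size $m'=\max\{1,\lfloor m/2\rfloor\}$. These changes affect only the constants in Appendix~\ref{app:upper}.

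We can choose $p_0$ squads so that the members of each share a hub. This is clear if $m'=1$. Otherwise $p_0\le K/4$, so $p_0\ge B/320\ge\gamma$. Dividing the agents of each hub into full squads then yields at least $K/m'-\gamma\ge2p_0-\gamma\ge p_0$ squads.

In a poll, give each pair (grid point, member) two steps. A member that is due to speak does so in the first step. Its hub repeats the message in the second, which silences the rest of the squad. This at most doubles the time and the number of broadcasts.

Call each batch of parallel polls or screening reports a \emph{stage}, and do the same for the initial recommendation. After each stage the hubs speak in turn, from the leaves to the root and back, each forwarding all reports of that stage that it knows. This takes at most $2\gamma$ steps and $2\gamma$ broadcasts, after which every agent knows all the reports. A phase has at most $1+2\log_2K$ stages. The total cost is therefore at most
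\[
B/2+C\gamma\log K\,\log\log(16K)\le B.
\]
A phase now takes at most $68\tau+2\gamma(1+2\log_2K)\le69\tau$ steps, so the schedule fits in $T$ steps. During relays the agents sample the baseline, which adds no excess. The relay of the first baseline adds regret at most $2\gamma K\le\sqrt{KNT}$. The proof of Theorem~\ref{thm:main}(b) now applies unchanged.

(b) Independent runs of MOSS give the upper bound. For the lower bound, use the instances $\PP_i$ from the proof of Theorem~\ref{thm:main}(a) with $\eps=\frac14\sqrt N$. Couple each agent with a copy that has the same reward table and randomness but receives no messages. By \eqref{eq:uncensored}, each copy satisfies \eqref{eq:pinsker}. An agent that hears nothing makes the same choices as its copy, and the expected number of agents who hear anything is at most $BD\le K/8$. Averaged over agents and over $i$, the fraction of optimal choices is thus at most $5/8+1/8$. Some $\PP_i$ therefore has group regret at least $K\sqrt{NT}/16$.
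\end{proof}

\end{document}
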